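# The Price of Frame-Based Power Control in Heterogeneous Cognitive Radios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame-based policies for the cognitive radio uplink fix a priority list and one transmit power per secondary user (SU) for a whole busy period. We ask how much this loses against arbitrary causal control. Our model is in continuous time, with Poisson arrivals, fixed-length packets, static or averaged channels, and a separate strictly convex interference curve for each SU.

Suppose that the average interference may grow by a factor $\beta>1$. The worst-case factor by which the per-user delays must then grow lies between $\kappa(\beta)$ and $6\kappa(\beta)$, where $\kappa$ is an explicit measure of the steepness of the curves. The upper bound holds for any number of SUs and any supportable load, and the lower bound needs only two SUs. For static channels with logarithmic rates and a given peak signal-to-noise ratio (SNR), the factor is $\Theta(1+\log(1+\mathrm{SNR})/\log\beta)$.

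The dependence on steepness disappears if each packet's power may depend on one scalar, the weighted backlog at its arrival. We give such a policy whose weighted delay plus interference is within a factor 45 of the causal optimum. If the system is stable at minimum power, adapting its weights meets any feasible delay and interference targets up to the same factor.

## I. Introduction

In an underlay cognitive radio (CR) uplink, secondary users (SUs) share the channel of a primary user (PU) and must limit the interference they cause. An SU near the PU causes more interference at the same rate, and an instantaneous interference cap can force it to transmit slowly. Real-time traffic nevertheless needs a bound on the average delay of every SU.

Ewaisha and Tepedelenlioğlu [1] approach this problem with frame-based policies, which revise the priority list and the per-user powers only when all buffers are empty. They adopt frames, following Li and Neely [2], to avoid a high-dimensional Markov decision problem. They also state that the restriction on the powers entails no loss of optimality. The optimum in their theorems is, however, itself taken over frame-based policies. This leaves open what a controller could gain by reacting inside a frame.

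Queue-dependent rates are known to help. The optimal control of a single queue is computed in [3]. The power–delay tradeoff of a fixed system is studied in [4], [5] in the limit of large delay. The recent work [6] jointly optimizes priorities and state-independent service times, and compares the result numerically with threshold policies. These works do not bound the loss uniformly over users, loads and delay targets.

Two results are technically closest to ours. Wierman, Andrew and Tang [7] show that one fixed speed during busy periods is within a factor two of optimal, for a single class with quadratic power. Bansal, Chan and Pruhs [8] give a 2-competitive policy for fractional weighted delay plus energy, under an arbitrary power function that is *common* to all jobs (see also [9]). Job-dependent energy costs are treated in [10], but for an offline problem. In a CR uplink each SU has its own cost curve and its own delay target. Remark 1 shows that the guarantee of [8] cannot extend to such curves.

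To our knowledge, the following contributions are new:

i) a conservation inequality that remains valid under arbitrary queue-dependent rates;

ii) the worst-case price of frames, within a factor 6, for all admissible interference curves and every interference margin;

iii) a constant-factor approximation of the causal optimum for user-dependent curves, with no growth condition on the curves and no increase in peak rate.

Section II gives the model and Section III the problem. Section IV determines the price of frames, Section V presents the feedback policy, and Section VI concludes. The longer proofs are in the appendices.

We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. For a nonnegative function $T$ on $[0,\infty)$, we put $\|T\|=\int_0^\infty T$. Logarithms are natural.

## II. System Model

### A. Channel and Interference Model

There are $N$ SUs, and at most one transmits at a time. We describe a power level by its *airtime* $s$, the time that a whole packet would take at that level. SU $i$ may use any $s\in[\underline s_i,\bar s_i]\subset(0,\infty)$, and this interval may be a single point. A packet sent with airtime $s$ delivers interference energy $e_i(s)$ to the PU. Each curve $e_i$ is assumed *admissible*: continuous, nonnegative, nonincreasing and strictly convex.

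The main example has a static direct gain $\gamma_i$, a static interference gain $g_i$, and rate $\log(1+P\gamma_i)$ at power $P$. With the packet length normalized to one,
$$e_i(s)=\frac{g_i}{\gamma_i}\,s\,\big(\exp(1/s)-1\big).\tag{1}$$
As in [1], the power is the smaller of $I_{\rm inst}/g_i$ and a parameter in $[P_{\min},P_{\max}]$. This fixes $\underline s_i$ and $\bar s_i$, so every policy respects the instantaneous cap $I_{\rm inst}$.

When a packet spans many fades, as assumed in [1], $e_i$ stands for a fading-averaged curve. Choosing the user according to individual fades is outside our model.

### B. Queuing Model

Packets reach the SUs in independent Poisson streams of rates $\lambda_i>0$, with $\sum_i\lambda_i\underline s_i<1$. This is the continuous-time setting of the M/G/1 delay formula used in [1]. Buffers start empty and are served first-come-first-served. Let $q_i(t)$ be the unsent data of SU $i$, measured in packets. Then $Q_i=\lceil q_i\rceil$ counts its unfinished packets.

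### C. Transmission Process

At each instant, a *causal policy* either idles or picks a backlogged SU $i$ and an airtime $s$. It may use the whole past and independent randomization, and it may preempt. While this choice is in force, $q_i$ falls at rate $1/s$ and SU $i$ causes interference power $h_i=e_i(s)/s$. The average delay and interference of SU $i$ are
$$W_i=\limsup_{t\to\infty}\frac{1}{\lambda_it}\,\mathbb E\!\int_0^tQ_i,\qquad I_i=\limsup_{t\to\infty}\frac1t\,\mathbb E\!\int_0^th_i .$$
The total interference $I$ is defined in the same way from $h=\sum_ih_i$.

## III. Problem Statement

A *frame* is a period in which all buffers are empty, together with the busy period that follows it.

**Definition 1.** A causal policy is *frame-based* if, at the start of each frame, it chooses a priority list and one airtime per SU. It uses them throughout the frame, under the nonidling preemptive-resume discipline.

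**Definition 2.** A policy with performance $(W_1',\dots,W_N',I')$ is an *$(A,\beta)$-match* of a policy with performance $(W_1,\dots,W_N,I)$ if $I'\le\beta I$ and $W_i'\le AW_i$ for every $i$.

Given $\beta$, we seek the smallest $A$ for which every causal policy with finite delays has a frame-based $(A,\beta)$-match. We call it the *price of frames*.

## IV. The Price of Frames

The answer depends on how much speed a factor $\beta\ge1$ in interference can buy. Define
$$\tau_i^\beta(s)=\min\{\tau\in[\underline s_i,\bar s_i]:e_i(\tau)\le\beta e_i(s)\},\qquad 
\kappa_i(\beta)=\sup_{\underline s_i<s\le\bar s_i}\frac{s-\underline s_i}{s-\tau_i^\beta(s)}.\tag{2}$$
The ratio compares the time saved at peak power with the time saved within the margin. A zero denominator gives $\infty$, and an SU with a single airtime has $\kappa_i=1$. Let $\kappa(\beta)=\max_i\kappa_i(\beta)$.

### A. Upper Bound

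For a causal policy with finite delays, let the *mean airtime* $s_i^*$ be the fraction of time given to SU $i$, divided by $\lambda_i$. Appendix A makes this precise when limits do not exist.

**Lemma 1.** For every causal policy with finite delays, every set $\mathcal A$ of SUs, and all $\tau_i\in[\underline s_i,s_i^*]$,
$$\sum_{i\in\mathcal A}\lambda_i\tau_iW_i\ \ge\ \frac{\sum_{i\in\mathcal A}\lambda_i\tau_i^2}{6\,\big(1-\sum_{i\in\mathcal A}\lambda_i\underline s_i\big)} .$$

*Proof.* See Appendix A. ∎

The classical conservation laws [11] take service times to be independent of the state. Here a policy may transmit slowly exactly when doing so harms no one. Lemma 1 says that it must still pay for its mean airtimes in delay.

**Theorem 1.** If $\kappa(\beta)<\infty$, every causal policy with finite delays has a frame-based $(6\kappa(\beta),\beta)$-match. The match uses one fixed airtime per SU and draws its priority list independently in each frame. It also satisfies $I_i'\le\beta I_i$ for each $i$.

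*Proof.* See Appendix B. ∎

Theorem 1 is an existence statement, since the match is built from the mean airtimes and delays of the given policy.

### B. Lower Bound

**Theorem 2.** Let $e_1$ be any admissible curve with $\underline s_1<\bar s_1$, let $\beta\ge1$, and let $A<\kappa_1(\beta)$. One can add a second SU, with a single airtime and the same peak interference power as SU 1, and choose the arrival rates so that some causal policy with finite delays has no frame-based $(A,\beta)$-match.

*Proof.* See Appendix C. ∎

In the construction, SU 2 is slow and rarely active, as an SU next to the PU might be. Giving it priority would stall SU 1 for a long time. The good policy instead has *SU 1* raise its power whenever SU 2 is waiting. A frame-based policy must set that power before it knows whether SU 2 will appear.

### C. Logarithmic Rates

**Corollary 1.** Let $\beta>1$. Let $A^*$ be the worst-case price of frames over all systems of the form (1) whose peak rates are at most $r=\log(1+\mathrm{SNR})$. Then
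$$\max\Big\{1,\frac{r}{8\log\beta}\Big\}\ \le\ A^*\ \le\ 6+\frac{3r}{2\log\beta}.$$
The lower bound holds already for two SUs whose channels differ only in $g_i$.

*Proof.* At rate $v=1/s$, the energy (1) is proportional to $\int_0^1\exp(vt)\,dt$. The logarithmic derivative of this function lies in $[1/2,1]$. A factor $\beta$ therefore buys a rate increase $\Delta\in[\log\beta,2\log\beta]$, truncated at the peak rate $r_i$. The ratio in (2) equals 1 if $v+\Delta\ge r_i$. Otherwise it equals
$$\frac{(r_i-v)(v+\Delta)}{r_i\Delta}\le\frac{(r_i+\Delta)^2}{4r_i\Delta}\le1+\frac{r}{4\log\beta}.$$
Theorem 1 gives the upper bound.

For the lower bound, take $\gamma_1=\gamma_2=g_1=1$, $I_{\rm inst}=P_{\max}=\exp(r)-1$ and $P_{\min}=\exp(r/2)-1$. At $v=r/2$ the ratio is at least $1\vee r/(8\log\beta)$. For large $S$, the gain $g_2=I_{\rm inst}/(\exp(1/S)-1)$ leaves SU 2 with the single airtime $S$ and interference power $I_{\rm inst}$. This is the second SU of Appendix C. ∎

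At high SNR, the price is thus of the order of one plus the peak SNR in decibels divided by the interference margin in decibels.

## V. Proposed Policy with Feedback Inside the Frame

### A. Algorithm for Weighted Delay Plus Interference

Fix weights $c_i>0$. Let $\mathcal C=I+\sum_ic_i\lambda_iW_i$, and let $\mathcal C^*$ be its infimum over causal policies. For a price $\nu\ge0$ per unit of channel time, define
$$s_i(\nu)=\arg\min_s\{e_i(s)+\nu s\},\qquad u(\nu)=1-\sum_i\lambda_is_i(\nu).$$
Each $s_i$ is continuous and nonincreasing, and tends to $\underline s_i$ as $\nu\to\infty$. The quantity $u(\nu)$ is the share of time left free at price $\nu$.

Take a base price $\nu_0>0$ with $u_0=u(\nu_0)>0$, and set
$$\theta=\nu_0u_0,\qquad s_i^0=s_i(\nu_0),\qquad \hat s_i(p)=s_i(p\vee\nu_0),\qquad\hat u(p)=u(p\vee\nu_0).$$
The share of time left free by the SUs whose $c\mu$ index exceeds $a$ is the nondecreasing function
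$$x(a)=1-\sum_{l:\,c_l/s_l^0>a}\lambda_ls_l^0\ \in[u_0,1].$$
Give SU $i$ the price $p_i$ that solves
$$p_i=\int_0^{c_i}\frac{dy}{x\big(y/\hat s_i(p_i)\big)+\hat u(p_i)}.\tag{3}$$
The right side is continuous and nonincreasing in $p_i$, with values in $[c_i/2,\,c_i/(2u_0)]$. Hence there is exactly one solution. Finally, let
$$\sigma_i=\hat s_i(p_i),\qquad a_i=\frac{c_i}{\sigma_i},\qquad\psi_i(p)=\int_0^p\hat s_i,\qquad B=\sum_i\lambda_i\psi_i(p_i).$$

As $\nu_0$ ranges over its allowed values, $\theta$ increases continuously from 0 to $\infty$. The right side of (3) is jointly continuous in $(p_i,\nu_0)$, so $B$ is continuous too. It is bounded away from zero, and it stays bounded as $\nu_0\to\infty$. Some $\nu_0$ therefore satisfies $\theta=4B$.

**Backlog-Priced Airtime (BPA) Policy:**

1. Choose $\nu_0$ with $\theta=4B$.
2. Serve the SUs by preemptive-resume priority, in decreasing order of $a_i$.
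3. When a packet arrives, read the weighted backlog $w=\sum_lc_lQ_l$ that it finds. Let $\nu(w)\ge\nu_0$ solve $\nu u(\nu)=\theta\vee w$.
4. If the packet belongs to SU $i$, send all of it with airtime
$$\tau_i(w)=\tfrac12\sigma_i+\tfrac12\big(\sigma_i\wedge s_i(\nu(w))\big).$$

We treat scalar roots as exact. With $M$ steps per bisection, Step 1 uses $O(N^2M^2)$ evaluations of the functions $s_i$.

**Theorem 3.** For every system of Section II and all positive weights, BPA has $\mathcal C\le45\,\mathcal C^*$.

*Proof.* See Appendix D. ∎

The proof shows that BPA costs at most $\mathcal C^*+16B$, and that every causal policy costs at least $4B/11$.

**Remark 1.** Under adversarial arrivals, no deterministic online policy has a constant ratio. Take $e_1(s)=K(2-s)^2$ on $[1,2]$ for a large integer $K$, take $c_1=1$, and release one packet at time 0.

- If three quarters of it are sent by time 1, release nothing more. The policy has paid at least $K/3$, against an optimum of at most 2.
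- Otherwise, release back-to-back packets of a second SU during $[1,1+K^2]$, with no interference cost and with airtime and weight both $K^{-2}$. The weighted backlog stays at least $1/4$, so the policy pays at least $K^2/4$. The optimum is at most $K+2$.

### B. Satisfying Delay and Interference Constraints

Given targets $d_i$ and $I_{\rm avg}$, we tune the weights with virtual queues, as in [1], [2]. Let $\mathcal F(k)$ be frame $k$. Start from $X_0(0)=\dots=X_N(0)=1$, and update
$$X_0(k+1)=1\vee\Big(X_0(k)+\int_{\mathcal F(k)}(h-45I_{\rm avg})\,dt\Big),$$
$$X_i(k+1)=1\vee\Big(X_i(k)+\int_{\mathcal F(k)}(Q_i-45\lambda_id_i)\,dt\Big).$$
In frame $k$, run BPA with $c_i=X_i(k)/X_0(k)$.

**Theorem 4.** Suppose that $\sum_i\lambda_i\bar s_i<1$, which is the condition on $P_{\min}$ in [1]. If some causal policy has $I\le I_{\rm avg}$ and $W_i\le d_i$ for all $i$, then the policy above has $I\le45I_{\rm avg}$ and $W_i\le45d_i$ for all $i$.

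*Proof.* See Appendix E. ∎

The two-user systems in the proof of Corollary 1 satisfy this load condition. Hence frame-based policies cannot achieve the conclusion of Theorem 4 with any constant in place of 45.

## VI. Conclusion

We have determined the worst-case price of frame-based control, within a factor 6, in a Poisson model with convex interference curves. It does not grow with the number of SUs or with the load. It is governed by the steepness of the curves, because one SU may need to speed up on behalf of another. Feedback from a single scalar removes this dependence, at a constant factor in both delay and interference.

The constants have not been optimized, and at ordinary SNRs the bound of Corollary 1 is numerically better than that of Theorem 4. We leave open whether a comparably simple policy can achieve a constant delay factor with no increase in interference.

## Appendix A: Time Averages and Proof of Lemma 1

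Fix a causal policy with finite delays. There are times $t_n\to\infty$ along which $\mathbb E\sum_iQ_i(t_n)$ is bounded. Write $\langle f\rangle=\lim_nt_n^{-1}\mathbb E\int_0^{t_n}f$, after passing to a subsequence on which the countably many averages used below converge. Then $\langle Q_i\rangle\le\lambda_iW_i$, $\langle h_i\rangle\le I_i$ and $\langle h\rangle\le I$.

The *drift* of a function $f$ of the state is its time derivative between arrivals, plus the sum over $i$ of $\lambda_i$ times the jump that an arrival at SU $i$ would cause. Suppose that $0\le f\le\mathrm{const}\cdot(1+\sum_iQ_i)$ and that $f$ is absolutely continuous between arrivals. Compensating the Poisson processes gives
$$\langle\text{drift of }f\rangle=0.\tag{4}$$
If $f$ also jumps downward between arrivals, (4) holds with $\ge$. Using (4) with quadratic test functions is the method of [12].

Let $\delta_i$ indicate that SU $i$ is transmitting, and define $s_i^*=\langle\delta_i\rangle/\lambda_i$. Taking $f=q_i$ gives $\langle\delta_i/s\rangle=\lambda_i$, where $s$ is the current airtime. Consequently
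$$s_i^*\in[\underline s_i,\bar s_i],\qquad\sum_i\lambda_is_i^*\le1,\qquad\lambda_ie_i(s_i^*)\le\langle h_i\rangle .\tag{5}$$
The last inequality follows by bounding $e_i$ below by affine functions.

*Proof of Lemma 1.* All sums are over $\mathcal A$. Put
$$Z=\sum\underline s_iq_i,\qquad u=1-\sum\lambda_i\underline s_i,\qquad R=\tfrac12\sum\lambda_i\underline s_i^2,\qquad y_i=\tau_i-\underline s_i .$$
Between arrivals, $\dot Z=\ell-1$, where $\ell\ge\sum\ell_i$ and $\ell_i=\delta_i(1-\underline s_i/s)\ge0$. We have $\langle\ell_i\rangle=\lambda_i(s_i^*-\underline s_i)\ge\lambda_iy_i$. Also $\sum\lambda_iy_i\le u$ by (5).

Let $f_m(z)=\int_0^z(y\wedge m)\,dy$. The drift of $f_m(Z)$ is at least
$$(Z\wedge m)(\ell-u)+R\,\mathbf 1\{Z+\max_i\underline s_i\le m\}.$$
Apply (4), and let $m\to\infty$ through the integers using Markov's inequality. This gives
$$R+\sum\langle(Z\wedge y_i)\ell_i\rangle\le u\langle Z\rangle.\tag{6}$$

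Next consider $\frac12\big((y_i-Z)^+\big)^2\,\mathbf 1\{q_i>0\}$. Its drift is at most $\lambda_iy_i^2/2$ when $q_i=0$, and at most $(y_i-Z)^+(u-\ell_i)+R$ when $q_i>0$. When $q_i$ reaches zero, it can only jump downward. Let $b_i=\langle\mathbf 1\{q_i>0\}\rangle$. Since $(y_i-Z)^+=y_i-(Z\wedge y_i)$, the inequality form of (4) yields
$$\tfrac12\lambda_iy_i^2\le\langle(Z\wedge y_i)\ell_i\rangle+uy_ib_i+Rb_i.\tag{7}$$

If $b_i>\lambda_iy_i/(2u)$, the term $uy_ib_i$ alone is at least the left side. So (7) always remains true with $Rb_i$ replaced by $R\lambda_iy_i/(2u)$. These replacements sum to at most $R/2$. Summing over $i$ and using (6),
$$\tfrac12\sum\lambda_iy_i^2+\tfrac12R\le u\Big(\langle Z\rangle+\sum y_ib_i\Big)\le u\sum\tau_i\langle Q_i\rangle .$$
By the Cauchy–Schwarz inequality, $y_i^2/2+\underline s_i^2/4\ge\tau_i^2/6$. ∎

## Appendix B: Proof of Theorem 1

Write $\kappa=\kappa(\beta)$, and give SU $i$ the airtime $\tau_i=\tau_i^\beta(s_i^*)$. By (5), its interference $\lambda_ie_i(\tau_i)$ is at most $\beta\langle h_i\rangle$. This proves both interference bounds.

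Let $\rho_i=\lambda_i\tau_i$ and $\rho(\mathcal A)=\sum_{\mathcal A}\rho_i$. By (2), $\tau_i\le(1-1/\kappa)s_i^*+\underline s_i/\kappa$. With (5) this gives
$$1-\rho(\mathcal A)\ge\Big(1-\sum_{\mathcal A}\lambda_i\underline s_i\Big)\Big/\kappa>0 .$$
Lemma 1 now implies
$$F(\mathcal A):=\frac{\sum_{\mathcal A}\lambda_i\tau_i^2}{1-\rho(\mathcal A)}\le6\kappa\sum_{\mathcal A}\rho_iW_i .$$

Fix a list $\pi$, number the SUs in its order, and let $\mathcal A_j=\{1,\dots,j\}$. The preemptive-resume formula [13] reads
$$W_j^\pi=\frac{\tau_j}{1-\rho(\mathcal A_{j-1})}+\frac{\frac12\sum_{l\le j}\lambda_l\tau_l^2}{(1-\rho(\mathcal A_{j-1}))(1-\rho(\mathcal A_j))}.$$
Without the factor $\frac12$, the right side equals $(F(\mathcal A_j)-F(\mathcal A_{j-1}))/\rho_j$. Hence $\sum_{l\le j}\rho_l(W_l^\pi-6\kappa W_l)\le0$ for every $j$.

Given any numbers $z_i\ge0$, order the SUs by decreasing $z_i$. Summation by parts gives $\sum_iz_i\rho_i(W_i^\pi-6\kappa W_i)\le0$ for this list. By the minimax theorem, some distribution on lists has $\mathbb E\,W_i^\pi\le6\kappa W_i$ for all $i$.

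Draw the list from this distribution independently in each frame. Frame lengths do not depend on the list, so the renewal-reward theorem gives the delays $\mathbb E\,W_i^\pi$. ∎

## Appendix C: Proof of Theorem 2

Write $\underline s=\underline s_1$ and $\tau^\beta=\tau_1^\beta$. Choose $s$ at which the ratio in (2) exceeds $A$. Then choose $\zeta>0$ so small that, with $\lambda_1=(1-\zeta)/s$,
$$\frac{1-\lambda_1\underline s}{1-\lambda_1\tau^\beta(s)+\zeta}>A.\tag{8}$$
SU 2 has airtime $S$, interference power $H=e_1(\underline s)/\underline s$, and load $\rho=\lambda_2S=S^{-1/2}$. We let $S\to\infty$.

*The causal policy.* Give priority to SU 1. Let it use airtime $s$ while $q_2=0$, and $\underline s$ while $q_2>0$. For $\rho<\zeta$, the busy periods are dominated by those of a stable M/G/1 queue with bounded service times, so a steady state with finite means exists. Comparison with an M/D/1 queue gives $W_1\le s/\zeta$.

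While a packet of SU 2 is present, SU 1 works at peak rate. Poisson arrivals see time averages, so Wald's identity gives
$$(1-\lambda_1\underline s)W_2=S+\underline s\,\mathbb Eq_1+S\,\mathbb Eq_2\le S+\underline s/\zeta+\rho W_2 .$$
Therefore
$$W_2\le\frac{(1+o(1))S}{1-\lambda_1\underline s},\qquad I\le\lambda_1e_1(s)+H\lambda_2W_2=\lambda_1e_1(s)+o(1).\tag{9}$$

*Frame-based policies.* Suppose that a frame-based $(A,\beta)$-match exists for arbitrarily large $S$. Take the averages of Appendix A under that policy.

Let $\tau$ be the airtime of SU 1 in the current frame. Let $\chi$ be a bounded nonnegative function of $\tau$ and the current list. All test functions below vanish in the empty state, so they do not jump when a new frame begins. Applying (4) to $\chi\tau q_1$ and $\chi Sq_2$ gives
$$\langle\chi\delta_1\rangle=\langle\chi\lambda_1\tau\rangle,\qquad\langle\chi\delta_2\rangle=\rho\langle\chi\rangle.\tag{10}$$
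The choice $\chi=\mathbf 1\{\lambda_1\tau>1\}$ shows that $\langle(\lambda_1\tau-1)^+\rangle=0$. The choice $\chi=1$ shows that $\langle\tau\rangle=s_1^*$. By (5) and (9), $e_1(s_1^*)\le\beta e_1(s)+o(1)$. Hence $\liminf\langle\tau\rangle\ge\tau^\beta(s)$.

Let $\chi_2$ indicate that SU 2 heads the list, and let $\xi=\langle\chi_2\rangle$. The functions $\chi_2f_1(q_2)$ and $\chi_2q_1(q_2\wedge1)$ have drifts at least
$$\chi_2\Big(\frac{\lambda_2}2-\frac{q_2\wedge1}S\Big)\quad\text{and}\quad\chi_2\Big(\lambda_1(q_2\wedge1)-\frac{q_1}S\Big),$$
respectively. By (4), $\langle q_1\rangle\ge\lambda_1S\rho\,\xi/2$, so $W_1'\ge\xi\sqrt S/2$. Since $W_1'\le As/\zeta$, it follows that $\xi\to0$.

Now take $\chi=(1-\chi_2)/\big((1-\lambda_1\tau)^++\zeta\big)$ and the test function $\chi\tau q_1\mathbf 1\{q_2>0\}$. When SU 1 has priority, $q_2$ can reach zero only while $q_1=0$, so no jump occurs then. The drift is at least $\chi\,\mathbf 1\{q_2>0\}(\lambda_1\tau-1+\delta_2)$. Thus (4) and (10) give
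$$\rho\langle\chi\rangle\le\langle\chi(1-\lambda_1\tau)\mathbf 1\{q_2>0\}\rangle\le\lambda_2W_2'.$$
By the Cauchy–Schwarz inequality,
$$\frac{W_2'}S\ge\langle\chi\rangle\ge\frac{(1-\xi)^2}{1-\lambda_1\langle\tau\rangle+\zeta}\ge\frac{1-o(1)}{1-\lambda_1\tau^\beta(s)+\zeta}.$$
With (8) and (9), this gives $W_2'>AW_2$ for large $S$, a contradiction. ∎

## Appendix D: Proof of Theorem 3

### 1) Preliminaries

Let $\tilde e_i=e_i-e_i(s_i^0)$. Over $s\le s_i^0$, the function $\tilde e_i(s)+ps$ is minimized at $\hat s_i(p)$. By the envelope theorem,
$$\psi_i(p)=\min_{s\le s_i^0}\{\tilde e_i(s)+ps\}.\tag{11}$$
With $D=\sum_i\lambda_ip_i\sigma_i$, this gives $\sum_i\lambda_i\tilde e_i(\sigma_i)=B-D\ge0$.

For any policy with finite delays, $e_i(s_i(\nu))+\nu s_i(\nu)\le e_i(s_i^*)+\nu s_i^*$. Multiplying by $\lambda_i$, summing, and using (5),
$$\sum_i\lambda_ie_i(s_i(\nu))\le\mathcal C^*+\nu u(\nu).\tag{12}$$

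Let $\bar a=\max_ia_i$. Call $T$ a *profile* if it is bounded, nonnegative and nonincreasing on $[0,\infty)$, and vanishes on $[\bar a,\infty)$. For a profile,
$$s\int_0^{c/s}T=\int_0^cT(y/s)\,dy\quad\text{is nondecreasing in }s.\tag{13}$$
Since $\sigma_l\le s_l^0$, it follows that $\sum_l\lambda_l\sigma_l\int_0^{a_l}T\le\int(1-x)T$. Also $\sum_l\lambda_ls_l(\nu)\int_0^{a_l}T\le(1-u(\nu))\|T\|$. Averaging these two bounds gives
$$\sum_l\lambda_l\tau_l(w)\int_0^{a_l}T\ \le\ \|T\|-\tfrac12\Big(\int xT+u(\nu(w))\|T\|\Big).\tag{14}$$

### 2) BPA costs at most $\mathcal C^*+16B$

BPA is nonidling and uses airtimes of at most $s_i^0$. It is therefore regenerative, and its busy periods have all moments.

*The potential.* Partition $[0,\bar a)$ into finitely many intervals on which $x$ and all the indicators $\mathbf 1_{[0,a_i)}$ are constant. Let $\mathcal V$ be the space of step functions on this partition, extended by zero. Let $V(a)$ be the remaining airtime of the packets of all SUs with $a_l>a$. Then $V\in\mathcal V$ is a profile, and $\|V\|\le w$.

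Let $\phi$ be the inverse of $G(p)=\int_0^p\hat u$. It is increasing, concave and continuously differentiable, with $\phi(0)=0$. Define
$$J(Y)=\int_0^\infty\phi\big(\|(Y-z)^+\|\big)\,dz,\qquad\Psi(V)=\min_{Y\in\mathcal V}\Big\{\int\frac{(V-Y)^2}{2x}+J(Y)\Big\}.$$
The quadratic term is the usual potential of a fixed-rate priority queue, and $J$ is in the spirit of the speed-scaling potentials of [8]. The minimum exists by coercivity.

Differentiating under the integral, the derivative of $J$ at $Y$ in a direction $K$ is $\int TK$, where
$$T(a)=\int_0^{Y(a)^+}\phi'\big(\|(Y-z)^+\|\big)\,dz .$$
A minimizer $Y$ therefore satisfies $V=Y+xT$.

Here $T(a)$ is a nondecreasing function of $Y(a)$, and it vanishes when $Y(a)\le0$. Thus $Y(a)<0$ would force $V(a)<0$. Likewise, $Y(a)<Y(a')$ with $a<a'$ would force $V(a)<V(a')$. So $Y$ and $T$ are profiles, and they vanish wherever $V$ does. Fubini's theorem gives $\|T\|=\phi(\|Y\|)$.

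We claim that, with $\nu=\nu(w)$,
$$\int xT+u(\nu)\|T\|\ge\|V\|.\tag{15}$$
It suffices to show that $u(\nu)\|T\|\ge\|Y\|$. If $\|T\|\le\nu$, then $\|Y\|=G(\|T\|)\le u(\nu)\|T\|$. Otherwise $u(\nu)\|T\|\ge\nu u(\nu)\ge w\ge\|Y\|$.

*Arrivals.* For every profile $K\in\mathcal V$,
$$J(Y+K)\le J(Y)+\int TK+J(K).\tag{16}$$
To prove this, let $b_1<b_2<\cdots$ be the right endpoints of the partition. Write $Y=\sum_jy_j\mathbf 1_{[0,b_j)}$ and $K=\sum_jk_j\mathbf 1_{[0,b_j)}$, with $y_j,k_j\ge0$. Then
$$J(Y)=\sum_j\int_0^1y_j\,\phi(m)\,dt,\qquad m=\sum_{l<j}b_ly_l+tb_jy_j .$$
Let $m'$ be the same expression for $K$. Concavity and subadditivity of $\phi$ give
$$(y_j+k_j)\phi(m+m')\le y_j\phi(m)+\big[y_j\phi'(m)m'+k_j\phi(m)\big]+k_j\phi(m').$$
After summing and integrating, the bracket becomes the derivative of $J$ in the direction $K$. This proves (16).

An arrival at SU $i$ adds $\tau\mathbf 1_{[0,a_i)}$ to $V$, where $\tau=\tau_i(w)\le\sigma_i$. Put $v=\hat u(p_i)$, and add the profile $K=\frac{\tau v}{x+v}\mathbf 1_{[0,a_i)}$ to $Y$. Since $G(p)\ge(p-p_i)v$, we have $\phi(z)\le p_i+z/v$. Hence $J(K)\le p_i\tau+\int K^2/(2v)$. Expanding the quadratic term and using (16), the jump of $\Psi$ is at most
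$$\tau\int_0^{a_i}T+p_i\tau+\frac{\tau^2}2\int_0^{a_i}\frac{da}{x+v}\ \le\ \tau\int_0^{a_i}T+\frac32p_i\sigma_i .$$
The last step uses (3), which says that $\sigma_i\int_0^{a_i}da/(x+v)=p_i$.

*Waiting packets.* Between arrivals, $V$ decreases at unit rate wherever it is positive. Keeping $Y$ fixed shows that the locally Lipschitz function $\Psi$ then decreases at rate at least $\|T\|$. By (14) and (15), the drift of $\Psi$ is at most $\frac32D-\frac12\|V\|$. Since $\Psi\ge0$, we obtain $\mathbb E\|V\|\le3D$ in steady state.

A packet of SU $i$ that has not started contributes at least $a_i\sigma_i/2=c_i/2$ to $\|V\|$. Such packets therefore have mean total weight at most $6D$.

*Started packets.* Let $\Delta$ be the time from the first to the last bit of a packet of SU $i$. Throughout this time $w\ge c_i$. Let $\bar x$ be the mean of $x$ on $[0,a_i)$. We claim that $\bar x+u(\nu(w))\ge c_i/p_i$. If $\nu(w)\ge p_i$, this follows from (3) and Jensen's inequality. Otherwise $u(\nu(w))\ge c_i/\nu(w)\ge c_i/p_i$.

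Now apply (14) to the profile $\mathbf 1_{[0,a_i)}/a_i$. It shows that airtime of higher priority arrives at mean rate at most $1-c_i/(2p_i)$. None is present when the packet starts, so
$$\mathbb E\Delta\le\sigma_i+\Big(1-\frac{c_i}{2p_i}\Big)\mathbb E\Delta .$$
Thus $\mathbb E\Delta\le2p_i\sigma_i/c_i$. By Little's law, started packets have mean total weight at most $2D$. Altogether,
$$\sum_ic_i\lambda_iW_i=\mathbb Ew\le8D .$$

*Interference.* By convexity, and since $\tilde e_i\ge0$ on $[\underline s_i,s_i^0]$,
$$e_i(\tau_i(w))\le\tilde e_i(\sigma_i)+\tfrac12e_i(s_i^0)+\tfrac12e_i\big(s_i(\nu(w))\big).$$
Poisson arrivals see time averages, so (12) gives
$$I\le B-D+\mathcal C^*+\theta+\tfrac12\mathbb Ew .$$
Therefore $\mathcal C\le\mathcal C^*+\theta+B+11D\le\mathcal C^*+16B$.

### 3) Every causal policy costs at least $4B/11$

We use a fluid-type value function as a test function, an idea familiar from [14]. We write it in terms of prices on time, as in dual fitting [15].

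*The test function.* For a profile $T$, define
$$\alpha_l(T)=\min_{s\le s_l^0}\Big\{\tilde e_l(s)+s\int_0^{c_l/s}T\Big\},\qquad\alpha_l^0(T)=s_l^0\int_0^{c_l/s_l^0}T .$$
The functional $\alpha_l$ is nondecreasing in $T$ and has three further properties.

(a) $\alpha_l(T)\le e_l(s)+s\|T\|$ for every allowed $s$. To see this, use $s\wedge s_l^0$ in the minimum.

(b) $\alpha_l((T-z)^+)\ge\alpha_l(T)-c_lz$ for $z\ge0$, because $(T-z)^+\ge T-z$.

(c) $0\le\alpha_l^0(T)-\alpha_l(T)\le s_l^0\|T\|-\psi_l(\|T\|)$. This follows from (11) and the bound $s\int_0^{c_l/s}T\ge\alpha_l^0(T)-(s_l^0-s)\|T\|$. In particular, $\alpha_l(T)=\alpha_l^0(T)$ when $\|T\|\le\nu_0$.

Let $U(p)=\int_0^p(\hat u-u_0)$, which equals $\sum_l\lambda_l(s_l^0p-\psi_l(p))$. Let $\Gamma(T)=\int xT+U(\|T\|)$. By (c),
$$\|T\|-\sum_l\lambda_l\alpha_l(T)\le\Gamma(T).\tag{17}$$
Define
$$\Pi(T)=\int_0^\infty\Gamma\big((T-z)^+\big)\,dz=\tfrac12\int xT^2+\int_0^\infty U\big(\|(T-z)^+\|\big)\,dz,$$
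$$\Phi(q)=\max_T\Big\{\sum_lq_l\alpha_l(T)-\Pi(T)\Big\}.$$
The maximum is over profiles bounded by a fixed constant. We take that constant large enough to include the profiles $T^0+T^1$ below, which are uniformly bounded. This set is compact in $L^1$, so the maximum is attained. The function $\Phi$ is nonnegative, convex and Lipschitz, and each maximizer $T$ gives a subgradient $(\alpha_l(T))_l$.

Let $\omega=\sum_lc_lq_l$. Comparing a maximizer $T$ with $(T-z)^+$ and using (b) gives $\int_0^z\Gamma((T-t)^+)\,dt\le\omega z$. Dividing by $z$ and letting $z\downarrow0$,
$$\Gamma(T)\le\omega.\tag{18}$$

*The gain from an arrival.* Let $q^{+i}$ be $q$ with one more packet of SU $i$, and let $\epsilon=\omega/\theta$. We claim that some maximizer $T$ at $q$ satisfies, for all $i$,
$$\Phi(q^{+i})-\Phi(q)-\alpha_i(T)\ge\tfrac12(1-3\epsilon)\,\psi_i(p_i).\tag{19}$$
For $\epsilon\ge1/3$ this follows from convexity, so assume $\epsilon<1/3$.

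Put $V^0(a)=\sum_{l:\,c_l/s_l^0>a}s_l^0q_l$, so that $\|V^0\|=\omega$. By (c), the objective defining $\Phi(q)$ is at most $\int(V^0T-xT^2/2)$, with equality if $\|T\|\le\nu_0$. The profile $T^0=V^0/x$ maximizes this bound, and $\|T^0\|\le\omega/u_0=\epsilon\nu_0$. Hence $T^0$ is a maximizer.

Write $\psi=\psi_i(p_i)$, $v=\hat u(p_i)$, and $\bar\sigma=\psi/p_i\in[\sigma_i,s_i^0]$. Let
$$T^1=\frac{\eta\,\bar\sigma}{x+v}\,\mathbf 1_{[0,c_i/\bar\sigma)},$$
where $\eta$ is chosen so that $\|T^1\|=(1-\epsilon)p_i$. Since $\bar\sigma\ge\sigma_i$, equation (3) gives $\eta\le1-\epsilon$. We evaluate the objective for $q^{+i}$ at $T^0+T^1$, in three parts.

First consider the new packet. We have $\alpha_i(T^1)\ge\bar\sigma\|T^1\|=(1-\epsilon)\psi$. For airtimes $s\ge\bar\sigma$ in the minimum, this follows from (13). For $s<\bar\sigma$, it follows from $\tilde e_i(s)\ge p_i(\bar\sigma-s)$, a consequence of (11).

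If $p_i\le\nu_0$, then $\|T^0+T^1\|\le\nu_0$, so $\alpha_i(T^0+T^1)=\alpha_i(T^0)+\alpha_i(T^1)$. If $p_i>\nu_0$, then $\alpha_i(T^0)\le s_i^0\epsilon\nu_0\le\epsilon\psi$. In both cases,
$$\alpha_i(T^0+T^1)-\alpha_i(T^0)\ge(1-2\epsilon)\psi.\tag{20}$$

Second, consider the existing backlog. Let $a^*=2\theta/\bar\sigma$. Since $T^1\le(1-\epsilon)\bar\sigma/(2u_0)$, the profile $T^0+T^1\mathbf 1_{[0,a^*)}$ has norm at most $\nu_0$. Beyond $a^*$ we have $V^0\le\omega/a^*=\epsilon\bar\sigma/2$. By monotonicity and (c),
$$\sum_lq_l\big[\alpha_l(T^0+T^1)-\alpha_l(T^0)\big]\ge\int_0^{a^*}V^0T^1\ge\int V^0T^1-\frac\epsilon2(1-\epsilon)\psi.\tag{21}$$

Third, consider the penalty. We have $\|T^0+T^1\|\le p_i\vee\nu_0$, and $U(p)\le v(p-\nu_0)^+$ for $p\le p_i\vee\nu_0$. Also $\|(T^0+T^1-z)^+\|\le\nu_0+\|(T^1-z)^+\|$. Hence
$$\Pi(T^0+T^1)-\Pi(T^0)\le\int V^0T^1+\tfrac12\int(x+v)(T^1)^2=\int V^0T^1+\frac\eta2(1-\epsilon)\psi.\tag{22}$$

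Add (20) and (21), subtract (22), and use $\epsilon+\eta\le1$. This proves (19).

*Averaging.* Consider any causal policy with finite delays. By (a) and the subgradient inequality, the derivative of $\Phi$ between arrivals is at least $-\|T\|-h$. By (17), (18) and (19), the drift of $\Phi$ is at least
$$-h-\omega+\frac B2\Big(1-\frac{3\omega}\theta\Big).$$
Since $\theta=4B$, equation (4) gives
$$\frac B2\le\langle h\rangle+\frac{11}8\langle\omega\rangle\le\frac{11}8\,\mathcal C .$$
Thus $B\le\frac{11}4\mathcal C^*$, and BPA costs at most $\mathcal C^*+16B\le45\,\mathcal C^*$. ∎

## Appendix E: Proof of Theorem 4

Let $t_k$ be the start of frame $k$. Let $\Delta_0(k),\dots,\Delta_N(k)$ be the integrals in the updates, and let $\mathbb E_k$ denote expectation given the history at $t_k$.

Each frame is dominated by a cycle of the stable M/G/1 queue with airtimes $\bar s_i$. The frame lengths and the $\Delta_j(k)$ therefore have uniformly bounded conditional second moments.

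For any weights, feasibility gives $\mathcal C^*\le I_{\rm avg}+\sum_ic_i\lambda_id_i$. Frame $k$ is one regeneration cycle of BPA. Theorem 3 and the renewal-reward theorem thus give
$$\mathbb E_k\sum_{j=0}^NX_j(k)\Delta_j(k)\le0 .$$
Since $X_j(k+1)^2\le1+(X_j(k)+\Delta_j(k))^2$, the function $L(k)=\sum_jX_j(k)^2$ satisfies $\mathbb E_kL(k+1)\le L(k)+C$ for a constant $C$.

Let $K=\min\{k:t_k>t\}$. This stopping time is at most one more than the number of arrivals by time $t$, so $\mathbb EK=O(t)$. Optional stopping gives $\mathbb EL(K)=O(t)$, and hence $\mathbb EX_j(K)=O(\sqrt t)$. In the same way $\mathbb E\sum_{k<K}(t_{k+1}-t_k)^2=O(t)$, so $\mathbb Et_K\le t+O(\sqrt t)$.

Summing the updates yields
$$\int_0^tQ_i\le X_i(K)+45\lambda_id_it_K,\qquad\int_0^th\le X_0(K)+45I_{\rm avg}t_K .$$
Take expectations, divide by $t$, and let $t\to\infty$. ∎
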